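\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\Mnet}{\mathcal{M}_{{\rm Net},d}}
\newcommand{\Md}{\mathcal{M}_{d}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Pd}{\mathcal{P}_d}
\newcommand{\DE}{\tau^{\rm DE}}
\newcommand{\IE}{\tau^{\rm IE}}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{Efficient Estimation of Network Treatment Effects in Large Clusters With Unobserved Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Efficiency theory for network treatment effects has required either small clusters or a known exposure mapping. We give a theory that requires neither. Clusters grow, outcomes in a cluster are arbitrarily dependent, and each unit responds to at most $d$ peers whose identities are unobserved. For any random effects propensity score with discrete covariates, the minimax risk with $N$ clusters of size $M$ is $\{1+o(1)\}VM^\kappa/N$ whenever this tends to zero, with an explicit constant $V$. The exponent $\kappa$ is the highest order to which a polynomial of degree $d$ can vanish on the support of the random effect without vanishing at the target policy. A regression that uses neither the network nor the propensity score attains this risk, and a weighted version is locally efficient. In the standard logistic random intercept model the exponent is $\lfloor d/2\rfloor$, also with continuous covariates. When $d$ grows and $N\ge d^2$, the best experimental design has risk of order $\min\{d,(d\log N)^{1/2},M^{1/2}\}/N$.
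\end{abstract}

\section{Introduction}
\subsection{Motivation: Efficiency When Clusters Are Large}
Under partial interference (Sobel, 2006; Hudgens and Halloran, 2008), a unit's treatment may affect anyone in its cluster but nobody outside it. Park and Kang (2022) derived the semiparametric efficiency bound for direct and indirect effects in this setting and showed that an estimator of Liu et al.\ (2019) attains it. Their theory needs no knowledge of who affects whom, but it keeps the cluster size bounded. The theory for large networks makes the opposite trade and assumes that peers act through a known summary function (van der Laan, 2014; Ogburn et al., 2024).

Park and Kang point out that no efficiency theory covers clusters that grow while their members stay arbitrarily dependent. They suggest that something like a known summary function will be needed. They also show that their estimator does not adapt to the interference pattern, which leaves open whether another estimator can.

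Many studies fall in this gap. Villages, schools and labor markets contain hundreds of people who share common shocks, and the network is often not recorded. Positivity is then untenable. A cluster of size $M$ has $2^M$ treatment vectors, and inverse probability weights typically have a variance that is exponential in $M$.

\subsection{Our Contribution}
We determine how well network effects can be estimated in such studies. In place of a summary function, we assume that each unit responds to at most $d$ peers. The peers are unknown, change from cluster to cluster, and may be related to covariates and outcomes in any way. With $N$ clusters and finitely many covariate strata, we prove that
\begin{equation}\label{eq:main}
\text{minimax mean squared error}=\{1+o(1)\}\,V\,\frac{M^{\kappa}}{N}
\end{equation}
if $M^\kappa/N\to0$, and that uniformly consistent estimation is impossible otherwise. The integer $\kappa\in\{0,\ldots,d\}$ is an algebraic invariant of the propensity score and the estimand, and it takes over the role of positivity. We also derive the local efficiency bound and an estimator that attains it. No rate-optimal estimator adapts to the absence of interference when $\kappa\ge1$.

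We then compute $\kappa$. An experiment with $L$ saturations has $\kappa=\lfloor d/L\rfloor$ at any other saturation. The logistic mixed model used in observational work (Perez-Heydrich et al., 2014; Liu et al., 2019; Park and Kang, 2022) has $\kappa=\lfloor d/2\rfloor$, and we extend this result to arbitrary covariates. Finally, we let $d$ grow, up to the unrestricted model $d=M-1$, and find the optimal rate over all designs.

Several ingredients are known. Cortez, Eichhorn and Yu (2022) observed that low-order interference makes the mean outcome a polynomial in the treatment probability, and they interpolated it in a staggered rollout without using the network; see also Loomba and Eckles (2026). Regression on saturations is familiar from two-stage experiments (Baird et al., 2018). Polynomials that vanish on a design describe aliasing in classical experiments (Pistone and Wynn, 1996).

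The closest work is by Zhang and Imai (2025), who study additive and polynomial outcome models in clusters with independent treatments, and by Sengupta, Imai and Papadogeorgou (2025), who give balancing estimators under low-rank restrictions. Both sample clusters from a fixed law. Kandiros, Harshaw and S\"avje (2026) and Karwa and Airoldi (2026) obtain design-based minimax rates when the exposure mapping is known to the analyst. To our knowledge, the exponent in \eqref{eq:main}, the exact constant, and the lower bounds for unobserved networks are new.

\section{Setup}
\subsection{Notation}
Clusters are indexed by $i=1,\ldots,N$ and units by $j=1,\ldots,M$. We treat one cluster type in the sense of Park and Kang (2022) and drop $i$ when convenient. Unit $j$ has outcome $Y_{ij}$, treatment $A_{ij}\in\{0,1\}$ and covariates $X_{ij}$, collected in $Y_i,A_i,X_i$. Its potential outcome under the treatment vector $a_i$ is $Y_{ij}(a_i)$. We write $e(a_i\mid x)={\rm pr}(A_i=a_i\mid X_i=x)$ and $g_j(a_i,x)=E\{Y_{ij}(a_i)\mid X_i=x\}$.

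A policy $\alpha$ treats units independently, with probabilities that may depend on covariates. It is \emph{uniform} if all units have the same probability. Let $\overline Y_{ij}(a;\alpha)$ be the mean potential outcome of unit $j$ when it receives $a\in\{0,1\}$ and its peers follow $\alpha$, and let $\psi(a,\alpha)=M^{-1}\sum_jE\overline Y_{ij}(a;\alpha)$. We use multi-indices $\nu$ and falling factorials $(s)_r=s(s-1)\cdots(s-r+1)$. The letters $c,C$ denote positive constants that do not depend on $M$ or $N$.

\subsection{Estimands and Models for Unobserved Networks}
We consider estimands
\begin{equation}\label{eq:tau}
\tau=\sum_{a=0}^1c_a\,\Lambda\psi(a,\cdot),\qquad \Lambda h=\sum_lw_l\,h(\alpha^{(l)}),
\end{equation}
with $(c_0,c_1)\ne0$ and finitely many fixed weights and policies. The direct effect $\DE(\alpha)=\psi(1,\alpha)-\psi(0,\alpha)$ has $(c_0,c_1)=(-1,1)$ and $\Lambda h=h(\alpha)$. The indirect effect $\IE(\alpha,\alpha')=\psi(0,\alpha)-\psi(0,\alpha')$ has $(c_0,c_1)=(1,0)$ and $\Lambda h=h(\alpha)-h(\alpha')$. The following holds throughout.

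\begin{assumption}\label{as:basic}
(A1) \textit{Sampling and Consistency}: clusters are independent and identically distributed, and $Y_i=Y_i(A_i)$. (A2) \textit{Ignorability}: the collection of potential outcomes of cluster $i$ is independent of $A_i$ given $X_i$. (A3) \textit{Boundedness}: potential outcomes lie in $[0,1]$.
\end{assumption}

There is no positivity condition and no restriction on dependence within a cluster. Let $\mathcal N_{ij}$ be the random, unobserved set of peers on whose treatments $Y_{ij}(\cdot)$ depends. We define two models:
\begin{align*}
\Mnet&=\{P:\ |\mathcal N_{ij}|\le d\text{ almost surely, for all }j\},\\
\Md&=\{P:\ \text{for fixed $a_{ij}$ and $x$, each $g_j$ is a polynomial of degree $\le d$ in peers' treatments}\}.
\end{align*}
A function of $d$ binary variables has degree at most $d$, and averaging preserves this, so $\Mnet\subseteq\Md$. The larger model also allows dense networks. For instance, $\mathcal M_1$ contains linear-in-means models with arbitrary unknown weights. Both models are unrestricted when $d=M-1$.

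The minimax risk is $\Risk(\mathcal M)=\inf_{\check\tau}\sup_{P\in\mathcal M}E(\check\tau-\tau)^2$, where the law of $(X_i,A_i)$ is held fixed. The infimum therefore covers all estimators that use the individual-level data and the true propensity score.

\section{Efficiency in Large Clusters}\label{sec:eff}
\subsection{Global Minimax Risk}
In this section $d\ge1$ is fixed and $M,N\to\infty$.

\begin{assumption}\label{as:mix}
Each cluster has $M_t$ units in covariate stratum $t=1,\ldots,T$, with $M_t/M\to\rho_t>0$. Unit $j$ belongs to stratum $x_j$. For a fixed distribution $G$ on $(0,1)^T$,
\[
e(a\mid x)=\int\prod_{j=1}^Mq_{x_j}^{a_j}(1-q_{x_j})^{1-a_j}\,dG(q).
\]
\end{assumption}

In words, each cluster draws a vector $Q_i\sim G$ of treatment probabilities, and its units are then treated independently. This covers Bernoulli trials, randomized saturation designs and mixed effects models with any link. We do not require $G$ to be known or $Q_i$ to be observed. Policies are vectors in $[0,1]^T$.

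Let $\Pd$ be the polynomials of total degree at most $d$ on $\mathbb R^T$, and assume $\Lambda\neq0$ on $\Pd$. Define
\[
I_k=\{h\in\Pd:\ \partial^\nu h=0\text{ on the support of $G$ for all }|\nu|<k\},
\]
so that $\Pd=I_0\supseteq I_1\supseteq\cdots\supseteq I_{d+1}=\{0\}$. Let
\[
\|h\|_k^2=\int\sum_{|\nu|=k}\omega_\nu(q)\{\partial^\nu h(q)\}^2\,dG(q),\qquad
\omega_\nu(q)=\prod_{t=1}^T\frac1{\nu_t!}\Big\{\frac{q_t(1-q_t)}{\rho_t}\Big\}^{\nu_t}.
\]
The exponent and the constant are
\begin{equation}\label{eq:kappa}
\kappa=\max\{k:\ \Lambda h\ne0\text{ for some }h\in I_k\},\qquad
V=\frac{(|c_0|+|c_1|)^2}{4}\max_{h\in I_\kappa\setminus I_{\kappa+1}}\frac{(\Lambda h)^2}{\|h\|_\kappa^2}.
\end{equation}

We next describe the estimator. Let $S_{it}$ be the number treated in stratum $t$. Call the units of stratum $t$ with treatment $a$ the cell $(t,a)$, and let $\overline Y_i^{ta}$ be their mean outcome. Let $F^{ta}$ be the linear map from $\Pd$ to functions of $S$ given by
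\[
(F^{ta}q^\nu)(S)=\prod_{u=1}^T\frac{\{S_u-a\ind(u=t)\}_{\nu_u}}{\{M_u-\ind(u=t)\}_{\nu_u}},
\]
a product of ratios of falling factorials. Let $\widehat h^{ta}\in\Pd$ minimize $\sum_i\{\overline Y_i^{ta}-F^{ta}h(S_i)\}^2$ over the clusters in which the cell is nonempty, and put
\begin{equation}\label{eq:est}
\widehat\tau=\sum_{t,a}c_a\frac{M_t}{M}\,\Lambda\widehat h^{ta}.
\end{equation}
We truncate $\widehat\tau$ to a fixed interval that contains the range of $\tau$ in its interior, and set it to zero if a regression is singular.

\begin{theorem}[Exact Minimax Risk]\label{thm:global}
Suppose Assumptions \ref{as:basic} and \ref{as:mix} hold.
\begin{itemize}
\item[(i)] If $M^\kappa/N\to0$, then $\Risk(\Mnet)$, $\Risk(\Md)$ and $\sup_{P\in\Md}E(\widehat\tau-\tau)^2$ all equal $\{1+o(1)\}VM^\kappa/N$.
\item[(ii)] If $M^\kappa/N$ is bounded away from zero, then so is $\Risk(\Mnet)$.
\end{itemize}
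The lower bounds hold already for binary outcomes.
\end{theorem}

We make three remarks. First, the exponent has a simple source. A shared shock can hide everything except the way in which cluster means vary with the treated fractions. These fractions stay within about $M^{-1/2}$ of the support of $G$, so a polynomial that vanishes there to order $k$ produces a signal of size $M^{-k/2}$.

Second, estimation at rate $N^{-1/2}$ for all cluster sizes is possible exactly when $\kappa=0$. For the direct effect, this says that every polynomial in $\Pd$ that vanishes on the support of $G$ also vanishes at $\alpha$. The policy may lie far outside the support, where the inverse probability weights of the unrestricted theory have exponentially large variance.

Third, $\widehat\tau$ looks like an estimator that assumes only the number of treated peers matters. No such assumption is made. The regression is correctly specified because treatment is exchangeable within strata.

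\subsection{Local Efficiency}
Theorem \ref{thm:global} concerns the least favorable dependence. We now give the bound at a given sequence of laws $P_M\in\Md$. We take $P_M$ to be invariant under permutations within strata, which can be arranged by relabeling units at random.

Let $\Omega_M(S)$ be the conditional covariance matrix of the nonempty cell means given $S$. We say that dependence is \emph{persistent} if the eigenvalues of $\Omega_M(S)$ are bounded away from zero and $\Omega_M(S)-\Omega(Q)\to0$ in probability for some matrix function $\Omega$. For vectors of polynomials $h=(h^{ta})$, define
\[
V_\Omega=\max_{h\in I_\kappa^{2T}\setminus I_{\kappa+1}^{2T}}
\frac{\big(\sum_{t,a}c_a\rho_t\Lambda h^{ta}\big)^2}
{\int\sum_{|\nu|=\kappa}\omega_\nu\,(\partial^\nu h)^\top\Omega^{-1}(\partial^\nu h)\,dG}.
\]

Let $\widetilde\tau$ be \eqref{eq:est} with the $2T$ regressions fitted jointly by generalized least squares, using the clusters with no empty cell. The working covariance $\widehat\Omega(S_i)$ is estimated from the half of the sample that does not contain $i$. We assume that its eigenvalues lie in a fixed compact subset of $(0,\infty)$ and that $\widehat\Omega(S_i)-\Omega^\dagger(Q_i)\to0$ in probability for some $\Omega^\dagger$. The identity matrix is one valid choice.

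\begin{theorem}[Local Efficiency]\label{thm:local}
Suppose Assumptions \ref{as:basic} and \ref{as:mix} hold, dependence is persistent, and $M^\kappa/N\to0$.
\begin{itemize}
\item[(i)] There are submodels $P_{M,\theta}\in\Md$ with $P_{M,0}=P_M$ such that every estimator $\check\tau$ satisfies
\[
\lim_{K\to\infty}\liminf\sup_{|\theta|\le KN^{-1/2}}\frac{N}{M^\kappa}E_\theta\{\check\tau-\tau(P_{M,\theta})\}^2\ge V_\Omega .
\]
\item[(ii)] Under $P_M$, $(N/M^\kappa)^{1/2}(\widetilde\tau-\tau)$ converges to a centered normal law, whose variance is consistently estimated by the cluster sandwich formula. The variance is $V_\Omega$ if $\Omega^\dagger=\Omega$.
\end{itemize}
\end{theorem}

We close the section with adaptation. Park and Kang (2022) showed that one particular estimator loses efficiency when interference is absent. In large clusters the loss is a power of $M$, and every rate-optimal estimator incurs it.

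\begin{corollary}[No Adaptation to the Interference Pattern]\label{cor:adapt}
In the setting of Theorem \ref{thm:global}(i), there are laws $P_0$ without interference at which every estimator with maximal risk $O(M^\kappa/N)$ over $\Mnet$ has risk of order at least $M^\kappa/N$. If the sets $\mathcal N_{ij}$ are observed, the minimax risk over $\Mnet$ is $O(1/N)$.
\end{corollary}

\section{The Efficiency Bound in Common Designs}
\subsection{Parametric Case: Saturation Designs and Mixed Effects Models}

\begin{corollary}[Values of the Exponent]\label{cor:kappa}
\leavevmode
\begin{itemize}
\item[(a)] Let $T=1$, and let $G$ have $L$ support points $q_1,\ldots,q_L$, all different from $\alpha$. Then $\kappa=\lfloor d/L\rfloor$ for $\DE(\alpha)$ and $\IE(\alpha,q_1)$.
\item[(b)] Let $Q_t={\rm expit}(\beta_t+b)$, where the $\beta_t$ are not all equal and $b$ has infinite support. For uniform policies $\alpha,\alpha'\in(0,1)$ with $\alpha'\notin\{\alpha,1-\alpha\}$, both $\DE(\alpha)$ and $\IE(\alpha,\alpha')$ have $\kappa=\lfloor d/2\rfloor$. Estimands built from the policies ${\rm expit}(\beta_t+b_0)$, $b_0\in[-\infty,\infty]$, have $\kappa=0$.
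\item[(c)] Let $Q_t=\Phi(\beta_t+b)$, where the support of $b$ contains an interval and $\beta_2-\beta_1,\ldots,\beta_T-\beta_1$ are linearly independent over the rationals. Then $\kappa=0$ for every estimand and every $d$.
\end{itemize}
\end{corollary}

By (a), $d+1$ saturations are necessary and sufficient for a risk that does not grow with $M$. For a Bernoulli trial, the minimax risk of $\IE(\alpha,q_1)$ in Theorem \ref{thm:global}(i) is asymptotic to
\[
\frac1{4N\,d!}\Big\{\frac{M(\alpha-q_1)^2}{q_1(1-q_1)}\Big\}^d .
\]

Part (b) gives an efficiency argument for policies that shift the intercept of the propensity score, such as those of Papadogeorgou, Mealli and Zigler (2019), Barkley et al.\ (2020) and Lee, Zeng and Hudgens (2022). It also shows that for $d\ge2$, treating everyone is easier to evaluate than treating a random half. Parts (b) and (c) differ because the logistic curve lies on a quadric and the probit curve lies on no algebraic hypersurface. Of course, $V$ may be large in (c).

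In general, computing $\kappa$ is a problem in algebraic geometry. With two strata and $L\ge10$ very general support points, the assertion that $\kappa<d/\sqrt L$ for all estimands and all $d$ is the equal-multiplicity case of the statement on plane curves conjectured by Nagata (1959).

We now allow arbitrary covariates in the logistic model. Suppose treatments are independent given $(X_i,b_i)$, with
\begin{equation}\label{eq:logit}
{\rm logit}\,{\rm pr}(A_{ij}=1\mid X_i,b_i)=u_j(X_i)+b_i,\qquad b_i\mid X_i\sim N(0,\sigma_b^2),\qquad |u_j|\le C,
\end{equation}
and $\sigma_b>0$ fixed. The network and the outcomes may depend on $X_i$ with no smoothness. We assume that treatment does depend on covariates: with probability at least $c$, a cluster contains at least $cM$ disjoint pairs of units with $|u_j-u_k|\ge c$.

\begin{theorem}[Logistic Mixed Model With Arbitrary Covariates]\label{thm:logit}
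Fix $d\ge1$, and let $\tau$ be $\DE(\alpha)$ or $\IE(\alpha,\alpha')$ for uniform policies as in Corollary \ref{cor:kappa}(b). Under \eqref{eq:logit}, for all large $M$ and all $N\ge3$,
\[
c\min\Big\{1,\frac{M^{\lfloor d/2\rfloor}}{N}\Big\}\le\Risk(\Mnet)\le\Risk(\Md)\le C\,\frac{M^{\lfloor d/2\rfloor}}{N}\,e^{C(\log\log N)^2}.
\]
For estimands built from the policies ${\rm expit}\{u_j(x)+b_0\}$, $b_0\in[-\infty,\infty]$, the upper bound holds without the factor $M^{\lfloor d/2\rfloor}$.
\end{theorem}

The two sides differ by a factor $N^{o(1)}$ when $N\ge M^{\lfloor d/2\rfloor}$. In particular, under additive interference ($d=1$) the usual effects can be estimated at nearly the parametric rate, however large the clusters are.

\subsection{Nonparametric Case: Networks of Growing Degree}
Finally, let $d$ depend on $M$ and $N$, and suppose there are no covariates. The investigator chooses a design $e$, which may be any law on $\{0,1\}^M$, and wants $\DE(\alpha)$ over a range of policies. Write $\Risk_{e,\alpha}$ for the minimax risk over $\Mnet$.

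\begin{theorem}[Optimal Rate Over All Designs]\label{thm:grow}
There are absolute constants $c,C$ such that, for $1\le d\le M-1$ and $N\ge\max(d^2,2)$,
\[
c\,\frac{r}{N}\le\inf_e\sup_{1/4\le\alpha\le3/4}\Risk_{e,\alpha}\le C\,\frac{r}{N},\qquad r=\min\{d,\ (d\log N)^{1/2},\ M^{1/2}\}.
\]
The upper bound is attained by drawing each cluster's saturation uniformly from $(0,1)$.
\end{theorem}

In words, a well-chosen design removes the exponential cost altogether. The first regime is that of polynomial regression. In the second, boundedness of the outcomes makes all but about $(d\log N)^{1/2}$ coefficients negligible; the same scale arises in binomial deconvolution (Vinayak et al., 2019). In the third, the bound on the degree no longer helps.

\section{Discussion}
This paper shows that an efficiency theory for large clusters needs neither weak dependence nor a known exposure mapping. A bound on the number of influential peers is enough. The cost of not observing the network is the factor $M^\kappa$, which can be computed before any outcome is seen and can be removed by design.

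The results have limits. The exact constants require fixed $d$ and finitely many strata with a common composition. Theorem \ref{thm:logit} takes the propensity score as known, and we do not know whether its factor $e^{C(\log\log N)^2}$ is necessary. The local bound is for $\Md$. The model $\Mnet$ also restricts higher moments, so its local bound could be smaller at particular laws, although the two minimax risks agree. Finally, as in Park and Kang (2022), ignorability requires that the random effect in the treatment model not confound the outcomes.

\appendix
\section*{Supplementary Material}
Section \ref{sec:A} states two lemmas, Section \ref{sec:B} proves the results of the main text, and Section \ref{sec:C} proves the lemmas. We identify a function on $\{0,1\}^m$ with its multi-affine extension, whose value at $q\in[0,1]^m$ is its mean under independent treatments with probabilities $q$. Random effects are taken to be independent of the potential outcomes given treatments and covariates, which is no restriction.

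We use the van Trees inequality in the following form (Gill and Levit, 1995). If a smooth family indexed by $|\theta|\le\theta_0$ has Fisher information at most $I$, and the target is affine in $\theta$ with slope $s$, then every estimator has maximal mean squared error at least $s^2/(I+\pi^2/\theta_0^2)$.

\section{Additional Results}\label{sec:A}
Choose a basis $h_1,\ldots,h_D$ of $\Pd$ and integers $k_l$ such that $\{h_l:k_l\ge k\}$ spans $I_k$ for each $k$. Let $F$ be the linear map with $Fq^\nu=\prod_u(S_u)_{\nu_u}/(M_u)_{\nu_u}$. Let $W$ have entries $M^{k_l/2}Fh_l(S)$. Define $W^{ta}$ in the same way from $F^{ta}$, with $W^{ta}=0$ if the cell is empty.

\begin{lemma}[Limit of the Regressors]\label{lem:reg}
Under Assumption \ref{as:mix}, every moment of $W$ is bounded in $M$, and every moment of $\|W^{ta}-W\|$ tends to zero. For bounded measurable $f$,
\[
E\{f(Q)W_lW_{l'}\}\to\ind(k_l=k_{l'})\int f\sum_{|\nu|=k_l}\omega_\nu\,\partial^\nu h_l\,\partial^\nu h_{l'}\,dG .
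\]
The limit $\Gamma$ for $f=1$ is positive definite. The vector $\ell_M=(M^{(k_l-\kappa)/2}\Lambda h_l)_l$ has a limit $\ell$, and $\ell^\top\Gamma^{-1}\ell$ equals the maximum of $(\Lambda h)^2/\|h\|_\kappa^2$ in \eqref{eq:kappa}.
\end{lemma}

The second lemma gives all our global lower bounds, and it holds for any law of $(X,A)$. Let $\varphi(a,x)$ be a random function with $|\varphi|\le B$ that, for each $x$, depends on at most $d$ coordinates of the treatment vector. Let $H=E\varphi$. Define $\psi^H(a,\alpha)$ as $\psi(a,\alpha)$ with every $g_j$ replaced by $H$, and put $\delta=\sum_a|c_a|\Lambda\psi^H(a,\cdot)$.

\begin{lemma}[A Least Favorable Family]\label{lem:lower}
We have $|\psi^H(a,\alpha)-EH(\alpha,X)|\le2Bd/M$. For $\gamma>0$ and $0<\epsilon\le1/2$ there are laws $P_\theta\in\Mnet$, $|\theta|\le\epsilon/B$, with binary outcomes, such that $P_0$ has no interference, $\tau(P_\theta)=\tau(P_0)+\theta m_\gamma\delta$, and
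\begin{equation}\label{eq:vt}
\Risk(\Mnet)\ge\frac{m_\gamma^2\delta^2}{NI_{\gamma,\epsilon}\,EH(A,X)^2+\pi^2B^2/\epsilon^2}.
\end{equation}
The positive constants $m_\gamma$ and $I_{\gamma,\epsilon}$ depend only on their subscripts, and $m_\gamma^2/I_{\gamma,\epsilon}\to1/\{4(2\gamma+1)\}$ as $\epsilon\to0$. The likelihood ratio of the sample under $P_\theta$ to that under $P_0$ has second moment at most $\exp(C_\gamma N\theta^2EH^2)$.
\end{lemma}

\section{Proof of the Results in the Main Paper}\label{sec:B}
\subsection{Proof of Theorem \ref{thm:global}}
We first show that the regression is correctly specified. Let $\psi_t(a,\alpha)$ be the average of $E\overline Y_j(a;\alpha)$ over stratum $t$. For $j$ in this stratum and $a_j=a$, expand $g_j$ in monomials $\prod_{k\in U}a_k$, where $j\notin U$ and $|U|\le d$. Suppose $U$ has $\nu_u$ members in stratum $u$. Its monomial has mean $\alpha^\nu$ under the policy $\alpha$, so $\psi_t(a,\cdot)\in\Pd$. Given $S$, the treatment vector is uniform among those with these counts. Hence the monomial has mean $F^{ta}q^\nu(S)$ given $S$ and $A_j=a$. Each unit of the stratum is equally likely to belong to the cell, so on nonempty cells
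\[
\varepsilon^{ta}=\overline Y^{ta}-F^{ta}\psi_t(a,\cdot)(S)\quad\text{satisfies}\quad E(\varepsilon^{ta}\mid S)=0,\quad {\rm var}(\varepsilon^{ta}\mid S)\le1/4 .
\]

For the upper bound, let $\widehat\Gamma^{ta}=N^{-1}\sum_iW_i^{ta}W_i^{ta\top}$. When this matrix is invertible,
\[
\Lambda\widehat h^{ta}-\Lambda\psi_t(a,\cdot)=M^{\kappa/2}\,\ell_M^\top(\widehat\Gamma^{ta})^{-1}\frac1N\sum_iW_i^{ta}\varepsilon_i^{ta}.
\]
Given all the counts, this has mean zero and variance at most $M^\kappa\ell_M^\top(\widehat\Gamma^{ta})^{-1}\ell_M/(4N)$. Fix a small $\eta>0$. By Lemma \ref{lem:reg} and a fourth moment bound, all the $\widehat\Gamma^{ta}$ are within $\eta$ of $\Gamma$ except with probability $O(N^{-2})$. On the exceptional event the error of $\widehat\tau$ is bounded. Minkowski's inequality and $\sum_tM_t/M=1$ give
\[
\sup_{P\in\Md}E(\widehat\tau-\tau)^2\le\{1+O(\eta)+o(1)\}VM^\kappa/N+O(N^{-2}).
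\]
Now let $\eta\to0$.

For the lower bound, let $h=\sum_\nu b_\nu q^\nu$ attain the maximum in \eqref{eq:kappa}, and let $B=\sum_\nu|b_\nu|$. Draw $\nu$ with probability $|b_\nu|/B$. Then draw a uniformly random set $U$ with $\nu_u$ members in each stratum $u$, and let $\varphi(a)=B\,{\rm sign}(b_\nu)\prod_{k\in U}a_k$. This gives $H(A)=Fh(S)$ and $H(\alpha)=h(\alpha)$. By the two lemmas,
\[
EH^2=\{1+o(1)\}M^{-\kappa}\|h\|_\kappa^2,\qquad\delta\to(|c_0|+|c_1|)\Lambda h .
\]
If $N/M^\kappa\to\infty$, the second term in the denominator of \eqref{eq:vt} is negligible. Letting $\epsilon\to0$ and then $\gamma\to0$ gives $\liminf NM^{-\kappa}\Risk(\Mnet)\ge V$, which proves (i). If $N/M^\kappa$ is bounded, then so is the denominator, which proves (ii). \qed

\subsection{Proof of Theorem \ref{thm:local}}
For (i), let $h$ attain the maximum that defines $V_\Omega$. Over the nonempty cells, form the vectors $\varepsilon=(\varepsilon^{ta})$ and $z=(M^{\kappa/2}F^{ta}h^{ta}(S))$, and let $s=\varepsilon^\top\Omega_M(S)^{-1}z$. Then $|s|\le CM^{\kappa/2}$. Thus $\theta s\to0$ uniformly for $|\theta|\le KN^{-1/2}$.

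By permutation invariance, $E(\varepsilon\mid A)=0$, and ${\rm cov}(Y_j,\varepsilon\mid A)$ is the row of $\Omega_M(S)$ for the cell that contains $j$. So multiplying the density of $(A,Y)$ by $1+\theta s$ preserves the law of $A$ and adds $\theta z^{ta}$ to $g_j$ for each $j$ in cell $(t,a)$. This addition has degree at most $d$ in the peers' treatments. Drawing each vector $Y(a)$ from the new conditional law given $A=a$ therefore defines $P_{M,\theta}\in\Md$, with the observed law of $P_M$ at $\theta=0$.

The slope of $\tau$ is $M^{\kappa/2}\sum_{t,a}c_a(M_t/M)\Lambda h^{ta}$. The information per cluster is $\{1+o(1)\}E(z^\top\Omega_M^{-1}z)$. By Lemma \ref{lem:reg}, it converges to the denominator in $V_\Omega$. The van Trees inequality gives (i).

For (ii), let $\mathbf W_i$ be the block diagonal matrix with rows $W_i^{ta\top}$, set to zero if some cell is empty. The error in the rescaled coefficients, multiplied by $N^{1/2}$, is
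\[
\Big\{\frac1N\sum_i\mathbf W_i^\top\widehat\Omega(S_i)^{-1}\mathbf W_i\Big\}^{-1}\frac1{N^{1/2}}\sum_i\mathbf W_i^\top\widehat\Omega(S_i)^{-1}\varepsilon_i .
\]
We may replace $\widehat\Omega(S_i)$ by $\Omega^\dagger(Q_i)$ in both factors. In the first, the change tends to zero in mean by the moment bounds. In the second, the changes within one half of the sample are independent with mean zero given the other half, and their second moments tend to zero.

The law of large numbers, Lyapunov's theorem and Lemma \ref{lem:reg} now give a normal limit with sandwich covariance. The fitted residuals differ from $\varepsilon_i$ by $\mathbf W_i$ times a common vector of size $O_P(N^{-1/2})$, so the sandwich estimator is consistent. If $\Omega^\dagger=\Omega$, the limiting covariance is the inverse of $\lim E\{\mathbf W^\top\Omega(Q)^{-1}\mathbf W\}$. This matrix is block diagonal in $k_l$, and $\ell$ is supported on the block $k_l=\kappa$. So the variance is $V_\Omega$. Truncation is inactive with probability tending to one. \qed

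\subsection{Proof of Corollary \ref{cor:adapt}}
Use the family from the proof of Theorem \ref{thm:global}, with $\gamma=1$ and $\epsilon=1/2$. Let $v=M^\kappa/N$, and suppose the maximal risk of $\check\tau$ is at most $Kv$. For $\theta=K'v^{1/2}$ with $K'$ large enough, $|E_\theta\check\tau-\tau(P_0)|\ge v^{1/2}$. The likelihood ratio has a bounded second moment by Lemma \ref{lem:lower}. So the Cauchy--Schwarz inequality gives $E_0\{\check\tau-\tau(P_0)\}^2\ge cv$.

If $\mathcal N_{ij}$ is observed, apply inverse probability weighting to the treatments of $j$ and $\mathcal N_{ij}$ only. The estimator is unbiased by (A2). Its weights are bounded, because each probability is at least $\int\prod_t\{q_t(1-q_t)\}^{d+1}dG>0$. \qed

\subsection{Proof of Corollary \ref{cor:kappa}}
(a) The space $I_k$ consists of the multiples of $\prod_l(q-q_l)^k$ in $\Pd$. It is nonzero exactly when $kL\le d$. For $k\ge1$, this product vanishes at $q_1$ but not at $\alpha$.

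(b) Put $\lambda_t=e^{\beta_t}$ and $s={\rm expit}(b)$, so that $Q_t=q_t(s)=\lambda_ts/(1-s+\lambda_ts)$. If $h\in I_k$ and $|\nu|<k$, the rational function $\partial^\nu h\{q(s)\}$ has infinitely many zeros, so it vanishes on $[0,1]$. The case $k=1$ proves the last claim.

Since $q(0)=(0,\ldots,0)$ and $q(1)=(1,\ldots,1)$, the restriction of $h$ to uniform policies has zeros of order $k$ at both $0$ and $1$. If $\Lambda h\ne0$, this restriction is nonzero, so $2k\le d$. Conversely, suppose $\lambda_1\ne\lambda_2$. The quadratic $\lambda_2q_1(1-q_2)-\lambda_1q_2(1-q_1)$ vanishes on the curve, and it equals $(\lambda_2-\lambda_1)\alpha(1-\alpha)$ at the uniform policy $\alpha$. For $k=\lfloor d/2\rfloor\ge1$, its $k$th power lies in $I_k$ and is not annihilated by $\Lambda$.

(c) If $h\in I_1$, then by analyticity $h$ vanishes along the curve for all real $b$. As $b\to-\infty$, the logarithm of $\prod_t\Phi(\beta_t+b)^{\nu_t}$ is $-|\nu|b^2/2-b\,\nu^\top\beta+O(\log|b|)$. The pairs $(|\nu|,\nu^\top\beta)$ are distinct, so in any nonzero combination one monomial dominates. Hence $I_1=\{0\}$. \qed

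\subsection{Proof of Theorem \ref{thm:logit}}
Write $\kappa=\lfloor d/2\rfloor$, $\lambda_k=e^{u_k(x)}$, $s={\rm expit}(b)$ and $q_k(s)=\lambda_ks/(1-s+\lambda_ks)$.

\textit{Lower bound.} If $d=1$, apply Lemma \ref{lem:lower} with $\varphi(a)=a_k$ for a uniformly random $k$. Now let $d\ge2$. When $x$ admits $m=\lceil cM\rceil$ disjoint pairs with $u_k-u_j\ge c$, fix such a family and put
\[
\zeta_{jk}(a)=\lambda_ka_j(1-a_k)-\lambda_ja_k(1-a_j).
\]
Let $\varphi$ be the product of the $\zeta_{jk}$ over a uniformly random set of $\kappa$ of these pairs. For other $x$, let $\varphi=0$. Given $(X,b)$, the $\zeta_{jk}(A)$ are independent, bounded and centered. Distinct products are therefore orthogonal, and $EH^2\le C/\binom m\kappa\le CM^{-\kappa}$. For a uniform policy, $EH(\alpha,X)=\{\alpha(1-\alpha)\}^\kappa\xi$, where $\xi\ge c$ does not depend on $\alpha$. So $|\delta|\ge c$ for large $M$, and \eqref{eq:vt} gives the claim.

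\textit{Upper bound.} Fix $x$, $j$ and $a$. Let $H$ be any multi-affine polynomial of degree at most $d$ in the treatments of the peers of $j$. Let $\|H\|_\infty$ be its largest absolute value on the cube, and let $\|H\|_2^2=E\{\ind(A_j=a)H(A)^2\mid X=x\}$. We claim that, for every integer $J\ge2$ and every uniform policy,
\begin{equation}\label{eq:key}
|H(\alpha)|\le e^{C\log^2J}\big(M^{\kappa/2}\|H\|_2+e^{-cJ}\|H\|_\infty\big).
\end{equation}
To prove this, let $f_r(s)=\{(\sum_k\partial_k)^rH\}\{q(s)\}$ for $0\le r\le\kappa$.

\textit{Step 1: $f_r$ is controlled in mean square.} Expanding $H$ about $q(s)$ gives
\[
E\{H(A)^2\mid x,s\}=\sum_U[\partial_UH\{q(s)\}]^2\prod_{k\in U}q_k(s)\{1-q_k(s)\}.
\]
Also $f_r^2\le CM^r\sum_{|U|=r}(\partial_UH)^2$ and $q_k(1-q_k)\ge cs(1-s)$. Let $\varrho$ be the law of $s$ multiplied by $\{s(1-s)\}^{\kappa+1}$. It follows that $\|f_r\|_{L_2(\varrho)}\le CM^{r/2}\|H\|_2$.

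\textit{Step 2: $f_r$ is close to a polynomial.} On any complex polydisc of fixed radius, $|H|\le C\|H\|_\infty$, with $C$ free of the dimension. To see this, write a point of the polydisc as the center of the cube plus $K(y+\mathrm iy')$, with $K$ fixed and $y,y'$ real with entries in $[-1/2,1/2]$. Evaluated at the center plus $ty+t'y'$, the function $H$ is a polynomial of degree at most $d$ in the two variables $(t,t')$. It is bounded by $\|H\|_\infty$ on $[-1/2,1/2]^2$, and hence by $C\|H\|_\infty$ at $(K,\mathrm iK)$.

The $q_k$ are analytic and uniformly bounded on a fixed complex neighborhood of $[0,1]$. By Cauchy's estimate, $f_r$ is analytic and bounded by $C\|H\|_\infty$ there. By Bernstein's theorem on analytic functions (DeVore and Lorentz, 1993), it is within $Ce^{-cJ}\|H\|_\infty$ of a polynomial $p$ of degree $J$ on $[0,1]$.

\textit{Step 3: from mean square to supremum.} Markov's inequality gives $\sup|p'|\le2J^2\sup|p|$ on $[0,1]$. So $|p|\ge\sup|p|/2$ on an interval of length $1/(4J^2)$. The middle half of this interval is at distance at least $1/(16J^2)$ from $0$ and $1$. Since $s$ is logit-normal, it has $\varrho$-measure at least $e^{-C\log^2J}$. Thus $\sup|p|\le e^{C\log^2J}\|p\|_{L_2(\varrho)}$. Together with Steps 1 and 2,
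\begin{equation}\label{eq:fr}
\sup_{[0,1]}|f_r|\le e^{C\log^2J}\big(M^{r/2}\|H\|_2+e^{-cJ}\|H\|_\infty\big).
\end{equation}

\textit{Step 4: interpolation.} The polynomial $\alpha\mapsto H(\alpha,\ldots,\alpha)$ has degree at most $2\kappa+1$. Its $r$th derivatives at $0$ and $1$ are $f_r(0)$ and $f_r(1)$. Hermite interpolation and \eqref{eq:fr} give \eqref{eq:key}. For an intercept shift, the value of $H$ is $f_0\{{\rm expit}(b_0)\}$, so only $r=0$ is needed and the factor $M^{\kappa/2}$ disappears.

\textit{Step 5: the estimator.} Take $J$ to be a large multiple of $\log N$. Then \eqref{eq:key} reads
\[
|H(\alpha)|\le K_N\|H\|_2+N^{-1}\|H\|_\infty,\qquad K_N^2=CM^\kappa e^{C(\log\log N)^2}.
\]
By the Hahn--Banach theorem, $H\mapsto H(\alpha)$ is a sum of two linear functionals, dominated respectively by the two terms on the right. So there is a weight $w_j(A,x)$ with $E\{\ind(A_j=a)w_j^2\mid x\}\le K_N^2$ such that, for all $H$,
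\[
\big|E\{\ind(A_j=a)w_jH\mid x\}-H(\alpha)\big|\le N^{-1}\|H\|_\infty .
\]
This is the usual duality for minimax linear weights (Donoho, 1994). We take the solution of least norm, which is unique and measurable in $x$. The estimator $(NM)^{-1}\sum_{i,j}\ind(A_{ij}=a)w_j(A_i,X_i)Y_{ij}$ of $\psi(a,\alpha)$ has bias at most $1/N$ over $\Md$. By Jensen's inequality, its variance is at most $K_N^2/N$. Combining finitely many such estimators proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:grow}}
We use the following decomposition (Diaconis, Khare and Saloff-Coste, 2008). Let $Q\sim{\rm Beta}(a_1,a_2)$ and $S\mid Q\sim{\rm Bin}(m,Q)$. Let $p_k$ and $\eta_{k,m}$ be the orthonormal polynomials of $Q$ and of $S$. Then, for $k\le m$,
\[
E\{\eta_{k,m}(S)\mid Q\}=\mu_{k,m}p_k(Q),\qquad E\{p_k(Q)\mid S\}=\mu_{k,m}\eta_{k,m}(S),\qquad\mu_{k,m}^2=\prod_{i=0}^{k-1}\frac{m-i}{m+a_1+a_2+i}.
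\]
The $p_k$ are bounded on $[1/4,3/4]$ uniformly in $k$ (Szeg\H o, 1975, Theorem 8.21.8).

\textit{Upper bound.} Under the uniform design, $A_j=a$ has probability $1/2$, and given this event $Q\sim{\rm Beta}(1+a,2-a)$. For these parameters, $\mu_{k,m}^2\le e^{-k^2/(4m)}$. Let $h(q)=E\overline Y_j(a;q)=\sum_{k\le d}b_kp_k(q)$. Since unit $j$ has at most $d$ influential peers, $h(q)$ is the ${\rm Bin}(d,q)$ mean of a function with values in $[0,1]$. Hence $\sum_kb_k^2/\mu_{k,d}^2\le1$.

Let $J=\min\{d,\lceil(8d\log N)^{1/2}\rceil\}$ and $w=\sum_{k\le J}\mu_{k,M-1}p_k(\alpha)\eta_{k,M-1}$. Estimate $\psi(a,\alpha)$ by
\[
\frac2{NM}\sum_{i,j}\ind(A_{ij}=a)\,w(S_i-a)\,Y_{ij}.
\]
Given $A_j=a$, the weight is the conditional mean of $\sum_{k\le J}p_k(\alpha)p_k(Q)$ given $S$, and $Y_j$ is independent of $Q$ given $S$. So $E\{w(S-a)Y_j\mid A_j=a\}=\sum_{k\le J}b_kp_k(\alpha)$. The squared bias is at most $C\sum_{J<k\le d}\mu_{k,d}^2\le CdN^{-2}$. The variance is at most $CN^{-1}\sum_{k\le J}\mu_{k,M-1}^2\le C\min(J,M^{1/2})/N$.

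\textit{Lower bound.} Fix any design. Let $J=\lfloor c_*r\rfloor$ for a small absolute constant $c_*\le1/2$. If $J=0$, Lemma \ref{lem:lower} with $\varphi=1$ suffices.

Otherwise take $a_1=a_2=1/2$, so that $p_k(q)=\sqrt2\cos\{k\arccos(2q-1)\}$ for $k\ge1$. Let $h_\alpha=J^{-1}\sum_{k\le J}p_k(\alpha)p_k$. For $\alpha\in[1/4,3/4]$, we have $h_\alpha(\alpha)\ge1/2$ and $|h_\alpha'(\alpha)|\le CJ$. Let $\varphi$ be the function $J^{-1}\sum_{k\le J}p_k(\alpha)\eta_{k,d}/\mu_{k,d}$, evaluated at the number treated in a uniformly random set of $d$ units. Then $H_\alpha=E\varphi$ is a function of $S$ with ${\rm Bin}(M,q)$ mean $h_\alpha(q)$. We bound the three quantities in \eqref{eq:vt}.

First, $\delta=2h_\alpha(\alpha)+(1-2\alpha)h_\alpha'(\alpha)/M\ge1/2$ if $c_*$ is small enough.

Second, $\mu_{k,d}^{-2}\le e^{2k^2/d}\le N^{1/2}$ for $k\le J$. Each point of $\{0,\ldots,d\}$ has beta-binomial probability at least $2/\{\pi(d+1)\}$. So we may take $B^2\le CdN^{1/2}/J\le CN/J$.

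Third, let $\mathcal Bp(q)=Ep(S/M)$ for $S\sim{\rm Bin}(M,q)$. For polynomials of degree at most $J$, the standard error bound for this operator and the Bernstein and Markov inequalities (DeVore and Lorentz, 1993) give
\[
\sup|\mathcal Bp-p|\le CM^{-1}\sup|q(1-q)p''|\le CJ^2M^{-1}\sup|p|\le\sup|p|/2
\]
for small $c_*$. The operator preserves this space, so $p_k=\mathcal B\widetilde p_k$ with $\sup|\widetilde p_k|\le2\sqrt2$. By completeness of the binomial family, $H_\alpha=J^{-1}\sum_{k\le J}p_k(\alpha)\widetilde p_k(S/M)$. By orthonormality, the average of $EH_\alpha^2$ over $\alpha\sim{\rm Beta}(1/2,1/2)$ is at most $C/J$, whatever the design. Hence $EH_\alpha^2\le C/J$ for some $\alpha\in[1/4,3/4]$. At this $\alpha$, \eqref{eq:vt} is at least $cJ/N$. \qed

\section{Proof of the Lemmas in Section \ref{sec:A}}\label{sec:C}
\subsection{Proof of Lemma \ref{lem:reg}}
Consider one stratum with $m$ units, $s$ of them treated, and let $v=Q(1-Q)$. The map $q^r\mapsto(s)_r/(m)_r$ sends $(q-Q)^r$ to $\chi_r$, the average of $\prod_{j\in U}(a_j-Q)$ over sets $U$ of size $r$. From $(a_j-Q)^2=(1-2Q)(a_j-Q)+v$ we obtain the Krawtchouk recurrence
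\[
(m-r)\chi_{r+1}=\{s-mQ-r(1-2Q)\}\chi_r-rv\chi_{r-1}.
\]
So $m^{r/2}\chi_r$ is a polynomial in $z=(s-mQ)/m^{1/2}$. Its coefficients converge, uniformly in $Q$, to those of the Hermite polynomial defined by ${\rm He}_0=1$ and ${\rm He}_{r+1}=z\,{\rm He}_r-rv\,{\rm He}_{r-1}$.

Let $Z_t=(S_t-M_tQ_t)/M_t^{1/2}$. All its moments are bounded, and removing one unit changes it by $O(M^{-1/2})$. Expand $h\in I_k$ in powers of $q-Q$. The terms of order below $k$ vanish almost surely, so
\[
M^{k/2}Fh(S)=\sum_{|\nu|=k}\partial^\nu h(Q)\prod_t\frac{{\rm He}_{\nu_t}(Z_t)}{\nu_t!\,\rho_t^{\nu_t/2}}+\text{remainder},
\]
where every moment of the remainder tends to zero. The same expansion holds for $F^{ta}$ on nonempty cells. A cell is empty with probability tending to zero, because $Q\in(0,1)^T$.

Given $Q$, the $Z_t$ converge to independent $N(0,v_t)$ variables, for which $E({\rm He}_r{\rm He}_{r'})=\ind(r=r')\,r!\,v_t^r$. This proves the moment statements. If a combination $h$ of the $h_l$ with $k_l=k$ has $\|h\|_k=0$, then $h\in I_{k+1}$ by continuity, so the combination is trivial. Thus $\Gamma$ is positive definite. Finally, $\Lambda h_l=0$ when $k_l>\kappa$, so $\ell_l=\ind(k_l=\kappa)\Lambda h_l$. The last claim follows because $\Gamma$ is block diagonal. \qed

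\subsection{Proof of Lemma \ref{lem:lower}}
Fixing the treatment of unit $j$ changes the mean of a given $\varphi$ for at most $d$ values of $j$, each time by at most $2B$. This gives the first claim.

In each cluster, independently of $(X,A)$, draw a shock $U\sim{\rm Beta}(\gamma,\gamma)$, copies $\varphi_j$ of the random function $\varphi$, and uniform variables $U_j$, all independent. Set
\[
Y_j(a)=\ind\{U_j\le U+\theta U(1-U)\varphi_j(a,X)\}
\]
if $c_{a_j}\ge0$, and let $Y_j(a)$ be one minus this indicator otherwise. Each unit depends on at most $d$ peers, and on none when $\theta=0$. The formula for $\tau$ holds with $m_\gamma=EU(1-U)=\gamma/\{2(2\gamma+1)\}$.

Given $(A,X,U)$, the observed indicators are independent with success probability $U'=U+tU(1-U)$, where $t=\theta H(A,X)$ and $|t|\le\epsilon$. So the data are obtained from $(A,X,U')$ by a randomization that does not involve $\theta$. It suffices to treat the experiment in which $U'$ is observed.

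The map $U\mapsto U'$ is an increasing bijection of $(0,1)$ with derivative $\Delta=1+t(1-2U)\ge1/2$. By a change of variables, the score of $U'$ with respect to $t$ is
\[
\frac{\gamma(2U-1)}{\Delta}-\frac{2tU(1-U)}{\Delta^2}.
\]
This is bounded, and its second moment is continuous in $t$, with value $\gamma^2/(2\gamma+1)$ at $t=0$. Let $I_{\gamma,\epsilon}$ be the supremum of the second moment over $|t|\le\epsilon$. The information about $\theta$ in the sample is at most $NI_{\gamma,\epsilon}EH^2$, and the van Trees inequality gives \eqref{eq:vt}.

Since the score is bounded, the log likelihood ratio for one cluster is at most $C_\gamma|t|$ in absolute value. The ratio has mean one, so its second moment is at most $1+C_\gamma\theta^2EH^2$. Multiplying over clusters proves the last claim. \qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Baird, S., Bohren, J.~A., McIntosh, C. and \"Ozler, B. (2018). Optimal design of experiments in the presence of interference. \textit{Review of Economics and Statistics}, 100, 844--860.

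Barkley, B.~G., Hudgens, M.~G., Clemens, J.~D., Ali, M. and Emch, M.~E. (2020). Causal inference from observational studies with clustered interference, with application to a cholera vaccine study. \textit{Annals of Applied Statistics}, 14, 1432--1448.

Cortez, M., Eichhorn, M. and Yu, C.~L. (2022). Staggered rollout designs enable causal inference under interference without network knowledge. arXiv:2205.14552.

DeVore, R.~A. and Lorentz, G.~G. (1993). \textit{Constructive Approximation}. Springer.

Diaconis, P., Khare, K. and Saloff-Coste, L. (2008). Gibbs sampling, exponential families and orthogonal polynomials. \textit{Statistical Science}, 23, 151--178.

Donoho, D.~L. (1994). Statistical estimation and optimal recovery. \textit{Annals of Statistics}, 22, 238--270.

Gill, R.~D. and Levit, B.~Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \textit{Bernoulli}, 1, 59--79.

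Hudgens, M.~G. and Halloran, M.~E. (2008). Toward causal inference with interference. \textit{Journal of the American Statistical Association}, 103, 832--842.

Kandiros, V., Harshaw, C. and S\"avje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

Karwa, V. and Airoldi, E.~M. (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.

Lee, C., Zeng, D. and Hudgens, M.~G. (2022). Efficient nonparametric estimation of stochastic policy effects with clustered interference. arXiv:2212.10959.

Liu, L., Hudgens, M.~G., Saul, B., Clemens, J.~D., Ali, M. and Emch, M.~E. (2019). Doubly robust estimation in observational studies with partial interference. \textit{Stat}, 8, e214.

Loomba, S. and Eckles, D. (2026). Off-policy causal estimation in networks. arXiv:2609.02756.

Nagata, M. (1959). On the 14-th problem of Hilbert. \textit{American Journal of Mathematics}, 81, 766--772.

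Ogburn, E.~L., Sofrygin, O., D\'iaz, I. and van der Laan, M.~J. (2024). Causal inference for social network data. \textit{Journal of the American Statistical Association}, 119, 597--611.

Papadogeorgou, G., Mealli, F. and Zigler, C.~M. (2019). Causal inference with interfering units for cluster and population level treatment allocation programs. \textit{Biometrics}, 75, 778--787.

Park, C. and Kang, H. (2022). Efficient semiparametric estimation of network treatment effects under partial interference. \textit{Biometrika}, 109, 1015--1031. arXiv:2004.08950.

Perez-Heydrich, C., Hudgens, M.~G., Halloran, M.~E., Clemens, J.~D., Ali, M. and Emch, M.~E. (2014). Assessing effects of cholera vaccination in the presence of interference. \textit{Biometrics}, 70, 731--741.

Pistone, G. and Wynn, H.~P. (1996). Generalised confounding with Gr\"obner bases. \textit{Biometrika}, 83, 653--666.

Sengupta, S., Imai, K. and Papadogeorgou, G. (2025). Low-rank covariate balancing estimators under interference. arXiv:2512.13944.

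Sobel, M.~E. (2006). What do randomized studies of housing mobility demonstrate? \textit{Journal of the American Statistical Association}, 101, 1398--1407.

Szeg\H o, G. (1975). \textit{Orthogonal Polynomials}, 4th edition. American Mathematical Society.

van der Laan, M.~J. (2014). Causal inference for a population of causally connected units. \textit{Journal of Causal Inference}, 2, 13--74.

Vinayak, R.~K., Kong, W., Valiant, G. and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. \textit{International Conference on Machine Learning}.

Zhang, Y. and Imai, K. (2025). Individualized policy evaluation and learning under clustered network interference. arXiv:2311.02467.
\par}

\end{document}
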